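\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Knorm}[1]{\lVert #1\rVert_{\calK}}
\newcommand{\poly}{\mathrm{poly}}

\title{Learning Structured Distributions From Untrusted Batches\\ by Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, and Moitra \cite{CLM20} showed that a distribution over $[n]$ which is close to an $s$-piece, degree-$d$ polynomial can be learned from untrusted batches in polynomial time, to nearly optimal error, from $\widetilde O(s^2d^2\log^3(n)/\epsilon^2)$ batches. Their proof combines a semidefinite relaxation in the Haar basis, a metric entropy bound for that relaxation, and a filter.

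We give a short, elementary proof of their theorem which uses none of these. We relax the test matrices to a \emph{finite} family over which one can optimize by dynamic programming. Concentration becomes a union bound, the algorithm becomes a few rounds of linear programming, and the progress of each round follows from Cauchy--Schwarz. The only outside tools are Hoeffding's inequality and the polynomial-time solvability of linear programs. The proof also lowers the number of batches to $O(s^2d^2\log(n)/\epsilon^2)$.
\end{abstract}

\section{Introduction}

This paper is about \emph{learning structured distributions from untrusted batches}. In the model of Qiao and Valiant \cite{QV18}, each of $N$ users reports $k$ elements of $[n]=\{1,\dots,n\}$. An honest user draws them independently from a distribution within total variation distance $\omega$ of an unknown $\mu$. An $\epsilon$-fraction of the users are dishonest and report whatever they like. We want an estimate of $\mu$ that is accurate, can be computed efficiently, and needs few batches.

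The best possible error is of order $\omega+\epsilon/\sqrt k$ \cite{QV18}. Jain and Orlitsky \cite{JO20a} came within a factor $\sqrt{\log 1/\epsilon}$ of this in polynomial time. For general $\mu$ the number of batches must grow linearly in $n$, but many natural distributions, such as monotone and log-concave ones, are close to piecewise polynomials and should need far fewer. Chen, Li, and Moitra confirmed this, first in quasipolynomial time \cite{CLM19} and then in polynomial time \cite[Theorem~4.1]{CLM20}.

The proof of the latter theorem is long, and much of it goes into controlling a semidefinite relaxation. Is such a relaxation needed at all? We show that it is not.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Suppose $\mu$ is $\eta$-close to a piecewise polynomial with $s$ pieces of degree at most $d$. From $O(s^2(d+1)^2\log(n)/\epsilon^2)$ batches of size $k$, of which an $\epsilon$-fraction are corrupted, one can estimate $\mu$ in polynomial time to total variation error
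\[
O\Big(\eta+\omega+\frac{\epsilon}{\sqrt k}\sqrt{\log 1/\epsilon}\Big).
\]
\end{theorem}

This is the main theorem of \cite{CLM20} with fewer logarithmic factors. Our contribution is the proof.

\subsection{High-Level Argument}

It is well known that it suffices to estimate $\langle v,\mu\rangle$ for every $v$ in the set $\calV$ of signed sums of $\ell=O(s(d+1))$ disjoint intervals. Corruptions that move the mean in a direction $v$ also inflate the second moment in that direction. One would therefore like to maximize a quadratic form $\langle vv^\top,M\rangle$ over $v\in\calV$, and the difficulty is that it is unclear how to do so efficiently.

\paragraph{A Finite Relaxation}
The matrix $vv^\top$ consists of $\ell$ horizontal strips, and the rows of each strip all equal $v$ or all equal $-v$. We let \emph{each strip choose its own vector from $\calV$}. The strips no longer interact, so we can optimize over the resulting family $\calK$ by running the usual dynamic program for intervals twice. The family has $n^{O(\ell^2)}$ members, with entries in $\{0,\pm1\}$, so a union bound gives the sample complexity. This replaces the semidefinite program, the Haar wavelets, the shelling argument, and the net of \cite{CLM20}.

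\paragraph{Dropping the Diagonal}
The covariance of an honest batch depends on its unknown distribution. In \cite{JO20a,CLM20} one subtracts the covariance predicted by the current estimate and tracks the error of this prediction. We instead expand the second moment of a batch as a sum over pairs of samples, and omit the terms that pair a sample with itself. For an honest batch centered at $\mu$, what remains has expectation $O(\omega^2)$. For \emph{any} batch, the omitted terms contribute $O(1/k)$.

\paragraph{Putting Everything Together}
Given a guess $\nu$ for $\mu$, we find the weights on the batches that minimize this second moment about $\nu$, as measured by $\calK$. This is a linear program. The weighted mean is the next guess. The norm defined by $\calK$ loses nothing on rank-one matrices, so a guess with error $r$ adds only $O(r^2)$ to the optimum, and hence only $O(\sqrt\epsilon\,r)$ to the next error. The error therefore halves until it reaches the target. As the weights are computed afresh in every round, there is no filtering invariant to maintain.

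\subsection{Related Work}

Besides \cite{CLM19,CLM20}, the closest works are two papers of Jain and Orlitsky. The efficient algorithm of \cite{JO20b} uses a number of batches that is linear in $sd$ and independent of $n$, but grows as $\sqrt k/\epsilon^3$. In \cite{JO21} they attain the optimal sample complexity up to logarithmic factors, through a reduction to robustly learning the probabilities of all small subsets of a larger domain. Our bound, like that of \cite{CLM20}, is quadratic in $sd$, so we do not recover this sharper result. For unstructured $\mu$, Kamath et al.\ \cite{KMMMU26} recently gave a sum-of-squares estimator based on Grothendieck's inequality.

Several of our ingredients have precedents. Alternating between a convex program for the weights and recentering, with a contraction argument for the error, is the method of Dalalyan and Minasyan \cite{DM22} for Gaussian means; see also \cite{CDG19}. The family $\calK$ is an analogue for intervals of a relaxation from robust sparse estimation, in which each of a few rows chooses its own few entries \cite{CDGGKS22}. Dynamic programming over nested rectangular partitions is classical, see e.g.\ \cite{MPS99}. Dropping diagonal terms is the standard device of $U$-statistics, and here it implements the variance correction of \cite{JO20a}. The final passage to total variation distance is, up to constants, a result of \cite{ADLS17}. We include a direct proof which, like \cite{CDSS14}, combines linear and dynamic programming.

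\paragraph{Roadmap}
Section~\ref{sec:prelims} sets up the model and the interval norms. Section~\ref{sec:relax} introduces the relaxation, and Section~\ref{sec:main} states and analyzes the algorithm. Appendix~\ref{app:conc} proves the concentration bounds and Appendix~\ref{app:fit} fits the piecewise polynomial.

\section{Technical Preliminaries}\label{sec:prelims}

\subsection{Notation}

Logarithms are natural unless a base is shown, $z_+=\max(z,0)$, and $O(\cdot)$ hides absolute constants only. For an interval $I\subseteq[n]$, let $\one_I$ be its indicator vector. For $x\in\R^n$, let $x(I)=\langle \one_I,x\rangle$, and let $x|_I$ be $x$ with the entries outside $I$ set to zero. For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product. We assume $n\ge2$ and, without loss of generality, $s\le n$ and $d<n$.

\subsection{The Generative Model}

We identify each element of $[n]$ with the corresponding standard basis vector of $\R^n$.

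\begin{definition}
Batches $(Y_i^1,\dots,Y_i^k)$, $i\in[N]$, are \emph{$\epsilon$-corrupted and $\omega$-diverse from $\mu$} if they arise as follows. First, $m=(1-\epsilon)N$ good batches are drawn independently. Each consists of $k$ independent samples from its own distribution $\mu_i$, where $\frac12\norm{\mu_i-\mu}_1\le\omega$. An adversary who sees them then adds $\epsilon N$ arbitrary bad batches and reorders the collection. We write $S_G$ and $S_B$ for the indices of the good and the bad batches.
\end{definition}

Let $\calW=\{w\in[0,1/m]^N:\sum_iw_i=1\}$, and let $w^*\in\calW$ be uniform on $S_G$. For weights $w\in\calW$ and a center $\nu\in\R^n$, define
\begin{align*}
X_i&=\frac1k\sum_{j}Y_i^j, & M_i(\nu)&=\frac1{k^2}\sum_{j\ne j'}(Y_i^j-\nu)(Y_i^{j'}-\nu)^\top,\\
X_w&=\sum_iw_iX_i, & M_w(\nu)&=\sum_iw_iM_i(\nu).
\end{align*}
The sum over $j\ne j'$ runs over ordered pairs in $[k]$, and is zero if $k=1$.

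\subsection{\texorpdfstring{$\calA_K$}{AK} Norms and Piecewise Polynomials}

\begin{definition}
For $x\in\R^n$, let $\norm{x}_{\calA_K}$ be the maximum of $\sum_a|x(I_a)|$ over all collections of at most $K$ disjoint intervals $I_a\subseteq[n]$.
\end{definition}

Throughout, we set
\[
\ell=4s(d+1)\qquad\text{and}\qquad\norm{x}=\norm{x}_{\calA_\ell}.
\]
Let $\calV$ be the set of vectors $\sum_a\pm\one_{I_a}$ formed from at most $\ell$ disjoint intervals. Then $\norm{x}=\max_{v\in\calV}\langle v,x\rangle\le\norm{x}_1$.

\begin{definition}
A vector is \emph{$s$-piecewise degree-$d$} if $[n]$ splits into at most $s$ intervals on each of which it agrees with a polynomial of degree at most $d$. A distribution is \emph{$(\eta,s)$-piecewise degree-$d$} if it is within total variation distance $\eta$ of an $s$-piecewise degree-$d$ distribution.
\end{definition}

The next lemma, proved in Appendix~\ref{app:fit}, reduces our task to estimation in $\norm{\cdot}$.

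\begin{lemma}[cf.\ \cite{ADLS17}]\label{lem:fit}
Let $\mu$ be $(\eta,s)$-piecewise degree-$d$. Given $s$, $d$, and a nonnegative rational vector $\nu$, one can compute in polynomial time a $3s$-piecewise degree-$d$ distribution $\hat\mu$ with $\norm{\hat\mu-\mu}_1\le10\norm{\nu-\mu}+22\eta$.
\end{lemma}

\section{LP for Bounding the Variance in Every Direction}\label{sec:relax}

\begin{definition}
Let $\calK$ be the set of matrices $\sum_a\one_{I_a}v_a^\top$, where the $I_a$ are at most $\ell$ disjoint intervals and each $v_a\in\calV$. For $M\in\R^{n\times n}$, let $\Knorm{M}=\max_{\Sigma\in\calK}\langle\Sigma,M\rangle$.
\end{definition}

The set $\calK$ is closed under negation, and its members have entries in $\{0,\pm1\}$. Optimizing each $v_a$ separately gives
\begin{equation}\label{eq:nested}
\Knorm{M}=\max_{\{I_a\}}\sum_a\norm{M^\top\one_{I_a}}.
\end{equation}

\begin{lemma}\label{lem:K}
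The family $\calK$ has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $vv^\top\in\calK$ for all $v\in\calV$.
\item $\Knorm{xy^\top}=\norm{x}\norm{y}$ for all $x,y\in\R^n$.
\item $|\calV|$ and $|\calK|$ are at most $(n+1)^{4\ell^2}$.
\item The constraints $\norm{x}_{\calA_K}\le t$ (for $K\le\ell$) and $\Knorm{M}\le t$ can each be expressed by $\poly(n)$ linear inequalities in $(x,t)$, respectively $(M,t)$, and auxiliary variables.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use the intervals of $v$ and take $v_a=\pm v$. Part (b) follows from \eqref{eq:nested}, since $(xy^\top)^\top\one_I=x(I)\,y$. For (c), there are at most $(n+1)^2$ vectors of the form $0$ or $\pm\one_I$. Hence $|\calV|\le(n+1)^{2\ell}$ and $|\calK|\le((n+1)^2|\calV|)^\ell$.

For (d), give each interval $I$ a score $h_I$. The largest total score of at most $a$ disjoint intervals in $[b]$ is the least solution $F_{a,b}$ of
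\[
F_{0,b}=F_{a,0}=0,\qquad F_{a,b}\ge F_{a,b-1},\qquad F_{a,b}\ge F_{a-1,c-1}+h_{[c,b]}\quad(1\le c\le b),
\]
because $b$ is either uncovered or ends the last interval. Adding $F_{K,n}\le t$ and $h_I\ge\pm x(I)$ for all $I$ therefore expresses $\norm{x}_{\calA_K}\le t$. By \eqref{eq:nested}, adding instead $F_{\ell,n}\le t$ and $h_I\ge\norm{M^\top\one_I}$ for all $I$ expresses $\Knorm{M}\le t$, and we have just shown how to express these last constraints.
\end{proof}

\section{Reweighting Algorithm and Analysis}\label{sec:main}

We now prove the formal version of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\mu$ be an $(\eta,s)$-piecewise degree-$d$ distribution over $[n]$, let $0<\epsilon\le1/80$, and let $0<\delta<1$. Given
\[
N\ge C\cdot\frac{s^2(d+1)^2\log n+\log(1/\delta)}{\epsilon^2}
\]
$\epsilon$-corrupted, $\omega$-diverse batches of size $k$ from $\mu$, the algorithm \textsc{LearnWithLP} runs in time $\poly(n,k,N)$ and, with probability at least $1-\delta$, outputs a distribution $\hat\mu$ with
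\[
\norm{\hat\mu-\mu}_1\le O\Big(\eta+\omega+\frac{\epsilon\sqrt{\log1/\epsilon}}{\sqrt k}\Big).
\]
\end{theorem}

For $N$ of the stated order, the running time is $\poly(n,k,1/\epsilon,\log1/\delta)$.

\subsection{Algorithm Specification}

The algorithm is deterministic and does not need to know $\omega$ or $\eta$.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textsc{LearnWithLP}$(\{Y_i^j\},\epsilon,s,d)$
\begin{enumerate}[itemsep=2pt]
\item Set $\nu\gets0$ and $T\gets\lceil\log_2(k/\epsilon)\rceil$.
\item Repeat $T$ times:
\begin{enumerate}[itemsep=0pt,topsep=0pt]
\item Find $w\in\calW$ minimizing $\Knorm{M_w(\nu)}$.
\item Set $\nu\gets X_w$, with entries rounded down to multiples of $2^{-T}/n$.
\end{enumerate}
\item Output the distribution $\hat\mu$ that Lemma~\ref{lem:fit} computes from $\nu$.
\end{enumerate}
\end{minipage}}
\end{center}

Since $M_w(\nu)$ is linear in $w$, Step 2(a) is a linear program of polynomial size by Lemma~\ref{lem:K}(d). The rounding in Step 2(b) only serves to keep its coefficients short. So the running time is as claimed.

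\subsection{Deterministic Condition}

Write $L=\log1/\epsilon$ and $\lambda=200(\omega^2+1/k)$.

\begin{definition}\label{def:regular}
The good batches are \emph{regular} if the following hold.
\begin{enumerate}[label=(\Roman*)]
\item (Mean) $\norm{X_{w^*}-\mu}\le2\omega+\epsilon/\sqrt k$.
\item (Second moment) $\Knorm{M_{w^*}(\mu)}\le4\omega^2+\epsilon\lambda$.
\item (Tails) $\frac1m\sum_{i\in S_G}\big(\langle v,X_i-\mu\rangle^2-\lambda L\big)_+\le4\epsilon\lambda$ for all $v\in\calV$.
\end{enumerate}
\end{definition}

Each condition is a finite list of scalar inequalities. A union bound over them, carried out in Appendix~\ref{app:conc}, gives the following.

\begin{lemma}[Regularity]\label{lem:conc}
If $m\ge12\epsilon^{-2}\big(4\ell^2\log(n+1)+\log(3/\delta)\big)$, then the good batches are regular with probability at least $1-\delta$.
\end{lemma}

\subsection{Key Geometric Lemma}

\begin{lemma}[Contraction]\label{lem:contract}
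Suppose the good batches are regular and $\epsilon\le1/80$. If $\norm{\nu}_1\le1$ and $w$ minimizes $\Knorm{M_w(\nu)}$ over $\calW$, then
\[
\norm{X_w-\mu}\le\tfrac12\norm{\nu-\mu}+O\big(\omega+\epsilon\sqrt{L/k}\big).
\]
\end{lemma}

\begin{proof}
Let $r=\norm{\nu-\mu}$ and $\beta=\omega^2+\epsilon L/k$, and note that $\epsilon\lambda\le\epsilon\lambda L=O(\beta)$.

We first bound the optimum. With $y=\mu-\nu$ and $z=X_{w^*}-\mu$, expanding the definition gives
\[
M_{w^*}(\nu)=M_{w^*}(\mu)+\frac{k-1}{k}\big(zy^\top+yz^\top+yy^\top\big).
\]
By the optimality of $w$, Lemma~\ref{lem:K}(b), and Conditions (I) and (II),
\begin{equation}\label{eq:opt}
\Knorm{M_w(\nu)}\le\Knorm{M_{w^*}(\nu)}\le4\omega^2+\epsilon\lambda+2r\norm{z}+r^2\le2r^2+O(\beta).
\end{equation}

Next we compare $w$ with $w^*$. The vector $\Delta=w-w^*$ sums to zero, lies in $[-1/m,0]$ on $S_G$, and lies in $[0,1/m]$ on $S_B$. Hence
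\[
\sum_{i\in S_G}|\Delta_i|=\sum_{i\in S_B}\Delta_i\le\frac{\epsilon N}{m}\le2\epsilon.
\]
Fix $v\in\calV$ and let $x_i=\langle v,X_i-\nu\rangle$. For every batch, good or bad,
\[
x_i^2-\langle vv^\top,M_i(\nu)\rangle=\frac1{k^2}\sum_j\langle v,Y_i^j-\nu\rangle^2\in[0,4/k].
\]
Since $\pm vv^\top\in\calK$, it follows from \eqref{eq:opt} that
\begin{equation}\label{eq:signed}
\sum_i\Delta_ix_i^2\le\langle vv^\top,M_w(\nu)-M_{w^*}(\nu)\rangle+8\epsilon/k\le4r^2+O(\beta).
\end{equation}
We also have $x_i^2\le2r^2+2\lambda L+2(\langle v,X_i-\mu\rangle^2-\lambda L)_+$, so Condition (III) gives
\begin{equation}\label{eq:good}
\sum_{i\in S_G}|\Delta_i|x_i^2\le4\epsilon r^2+4\epsilon\lambda L+8\epsilon\lambda=4\epsilon r^2+O(\beta).
\end{equation}
Adding twice \eqref{eq:good} to \eqref{eq:signed} yields $\sum_i|\Delta_i|x_i^2\le5r^2+O(\beta)$. By Cauchy--Schwarz,
\[
\langle v,X_w-X_{w^*}\rangle^2=\Big(\sum_i\Delta_ix_i\Big)^2\le4\epsilon\sum_i|\Delta_i|x_i^2\le20\epsilon r^2+O(\epsilon\beta).
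\]
As $v$ was arbitrary and $20\epsilon\le1/4$, we get $\norm{X_w-X_{w^*}}\le r/2+O(\sqrt{\epsilon\beta})$. Condition (I) and the triangle inequality finish the proof.
\end{proof}

\subsection{Analyzing the Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $C$ large enough, Lemma~\ref{lem:conc} shows that the good batches are regular with probability at least $1-\delta$. Assume they are. Every iterate $\nu$ is nonnegative with $\norm{\nu}_1\le1$, and rounding moves it by at most $2^{-T}\le\epsilon/k$ in $\norm{\cdot}_1$. Let $r_t$ be the value of $\norm{\nu-\mu}$ after $t$ rounds. Then $r_0=1$, and Lemma~\ref{lem:contract} gives
\[
r_{t+1}\le r_t/2+O\big(\omega+\epsilon\sqrt{L/k}\big).
\]
Hence $r_T\le2^{-T}+O(\omega+\epsilon\sqrt{L/k})=O(\omega+\epsilon\sqrt{L/k})$, and Lemma~\ref{lem:fit} gives the bound on $\norm{\hat\mu-\mu}_1$.
\end{proof}

\begin{thebibliography}{KMM$^+$26}

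\bibitem[ADLS17]{ADLS17}
J.~Acharya, I.~Diakonikolas, J.~Li, and L.~Schmidt.
Sample-optimal density estimation in nearly-linear time.
In \emph{SODA}, 2017. arXiv:1506.00671.

\bibitem[CDG19]{CDG19}
Y.~Cheng, I.~Diakonikolas, and R.~Ge.
High-dimensional robust mean estimation in nearly-linear time.
In \emph{SODA}, 2019. arXiv:1811.09380.

\bibitem[CDG$^+$22]{CDGGKS22}
Y.~Cheng, I.~Diakonikolas, R.~Ge, S.~Gupta, D.~M. Kane, and M.~Soltanolkotabi.
Outlier-robust sparse estimation via non-convex optimization.
In \emph{NeurIPS}, 2022. arXiv:2109.11515.

\bibitem[CDSS14]{CDSS14}
S.-O. Chan, I.~Diakonikolas, R.~A. Servedio, and X.~Sun.
Efficient density estimation via piecewise polynomial approximation.
In \emph{STOC}, 2014. arXiv:1305.3207.

\bibitem[CLM19]{CLM19}
S.~Chen, J.~Li, and A.~Moitra.
Efficiently learning structured distributions from untrusted batches.
arXiv:1911.02035, 2019. Also in \emph{STOC}, 2020.

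\bibitem[CLM20]{CLM20}
S.~Chen, J.~Li, and A.~Moitra.
Learning structured distributions from untrusted batches: Faster and simpler.
In \emph{NeurIPS}, 2020. arXiv:2002.10435.

\bibitem[DM22]{DM22}
A.~S. Dalalyan and A.~Minasyan.
All-in-one robust estimator of the Gaussian mean.
\emph{Annals of Statistics}, 2022. arXiv:2002.01432.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[JO20a]{JO20a}
A.~Jain and A.~Orlitsky.
Optimal robust learning of discrete distributions from batches.
In \emph{ICML}, 2020. arXiv:1911.08532.

\bibitem[JO20b]{JO20b}
A.~Jain and A.~Orlitsky.
A general method for robust learning from batches.
In \emph{NeurIPS}, 2020. arXiv:2002.11099.

\bibitem[JO21]{JO21}
A.~Jain and A.~Orlitsky.
Robust density estimation from batches: The best things in life are (nearly) free.
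In \emph{ICML}, PMLR 139:4698--4708, 2021.

\bibitem[KMM$^+$26]{KMMMU26}
G.~Kamath, M.~Majid, A.~Moitra, A.~Mouzakis, and J.~Ullman.
Efficient and optimal learning of discrete distributions with person-level privacy.
arXiv:2610.31612, 2026.

\bibitem[MPS99]{MPS99}
S.~Muthukrishnan, V.~Poosala, and T.~Suel.
On rectangular partitionings in two dimensions: Algorithms, complexity, and applications.
In \emph{ICDT}, 1999.

\bibitem[QV18]{QV18}
M.~Qiao and G.~Valiant.
Learning discrete distributions from untrusted batches.
In \emph{ITCS}, 2018. arXiv:1711.08113.

\end{thebibliography}

\appendix

\section{Concentration}\label{app:conc}

This appendix proves Lemma~\ref{lem:conc}.

\subsection{Technical Ingredients}

Hoeffding's inequality \cite{Hoe63} says that the average of $R$ independent variables in $[-1,1]$ exceeds its mean by more than $t>0$ with probability at most $e^{-Rt^2/2}$. We also need one bound on quadratic forms in a good batch. As in \cite[Appendix~C]{CLM20}, we obtain it by the moment method.

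\begin{lemma}\label{lem:subexp}
Let $Y^1,\dots,Y^k$ be independent samples from a distribution $p$ with $\norm{p-\mu}_1\le2\omega$. For $\Sigma\in[-1,1]^{n\times n}$ and $P\subseteq[k]^2$, let
\[
Q=\frac1{k^2}\sum_{(j,j')\in P}(Y^j-\mu)^\top\Sigma\,(Y^{j'}-\mu).
\]
Then $\E\,e^{|Q|/\lambda}\le3$.
\end{lemma}

\begin{proof}
Let $\sigma^2=\omega^2+1/k$ and let $r\ge2$ be even. Expand $k^{2r}\E Q^r$ as a sum of terms indexed by sequences in $P^r\subseteq[k]^{2r}$. Label each position of a sequence \emph{single} if its index occurs only once, \emph{first} if it is the first of several occurrences, and \emph{later} otherwise. There are at most $9^r$ labelings. Fix one that occurs, with $u$ single and $q$ first positions, and put $t=2r-u$. Then $q\le t/2\le r$ and $q\le k$.

A later position repeats one of $q$ indices, so the number of sequences with this labeling is at most
\[
k^u\cdot k^q\cdot q^{t-q}=k^u\cdot k^qq^{t/2-q}\cdot q^{t/2}\le k^u(kr)^{t/2}.
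\]
The term of such a sequence is the expectation of a product that is linear in $Y^j-\mu$ for each single index $j$. By independence we may replace these $u$ vectors by their mean $p-\mu$. Since $|a^\top\Sigma b|\le\norm{a}_1\norm{b}_1$ and $\norm{Y^j-\mu}_1\le2$, the term is at most $(2\omega)^u2^t=4^r\omega^u$.

The labeling thus contributes at most $4^r\omega^u(r/k)^{t/2}\le(4r\sigma^2)^r$ to $\E Q^r$. Using $r^r\le e^rr!$ and $36e<100$, we get $\E Q^r\le(36r\sigma^2)^r\le r!\,(\lambda/2)^r$. Therefore
\[
\E\,e^{|Q|/\lambda}\le2\,\E\cosh(Q/\lambda)\le2\sum_{r=0,2,4,\dots}2^{-r}=\frac83.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}

\begin{proof}
Fix $v\in\calV$ and $\Sigma\in\calK$. We show that each of the three corresponding inequalities fails with probability at most $e^{-\epsilon^2m/12}$. By Lemma~\ref{lem:K}(c), the total failure probability is then at most $3(n+1)^{4\ell^2}e^{-\epsilon^2m/12}\le\delta$. Below, $i$ ranges over the $m$ good batches in the order they were drawn.

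(\textbf{Condition I}) The quantity $\langle v,X_{w^*}\rangle$ is an average of $mk$ independent variables in $[-1,1]$, and its mean is at most $\langle v,\mu\rangle+2\omega$. It exceeds its mean by more than $\epsilon/\sqrt k$ with probability at most $e^{-\epsilon^2m/2}$.

(\textbf{Condition II}) Let $U_i=\langle\Sigma,M_i(\mu)\rangle/\lambda$. Distinct samples are independent, so
\[
\lambda\,\E U_i=\frac{k-1}{k}(\mu_i-\mu)^\top\Sigma\,(\mu_i-\mu)\le4\omega^2.
\]
For $0\le t\le1$ we have $e^{tU_i}\le1+tU_i+t^2e^{|U_i|}$, and hence $\E e^{tU_i}\le e^{t\E U_i+3t^2}$ by Lemma~\ref{lem:subexp}. Markov's inequality with $t=\epsilon/6$ gives
\[
\Pr\Big[\sum_i(U_i-\E U_i)>\epsilon m\Big]\le e^{(3t^2-t\epsilon)m}=e^{-\epsilon^2m/12}.
\]

(\textbf{Condition III}) Now let $U_i=\langle v,X_i-\mu\rangle^2/\lambda$. Lemma~\ref{lem:subexp}, applied to $vv^\top$ with $P=[k]^2$, gives $\E e^{(U_i-L)_+}\le1+\epsilon\,\E e^{U_i}\le e^{3\epsilon}$. By Markov's inequality, $\sum_i(U_i-L)_+$ exceeds $4\epsilon m$ with probability at most $e^{-\epsilon m}$.
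\end{proof}

\section{Fitting a Piecewise Polynomial}\label{app:fit}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Define the \emph{cost} of an interval $I$ as the minimum of $\norm{(\nu-p)|_I}_{\calA_{d+1}}$ over polynomials $p$ of degree at most $d$ that are nonnegative at the points of $I$. This is a linear program by Lemma~\ref{lem:K}(d). By dynamic programming over prefixes, find a partition of $[n]$ into at most $3s$ intervals whose largest cost is as small as possible. Let $f$ agree with a minimizing polynomial on each part. Output $\hat\mu=f/\norm{f}_1$, or the uniform distribution if $f=0$.

Let $g$ be an $s$-piecewise degree-$d$ distribution with $\norm{g-\mu}_1\le2\eta$. Put $\zeta=\norm{\nu-g}$ and $e(I)=\norm{(\nu-g)|_I}_{\calA_{d+1}}$. Since $\ell=4s(d+1)$,
\begin{equation}\label{eq:budget}
\sum_ae(I_a)\le\zeta\quad\text{for any collection of at most $4s$ disjoint intervals $I_a$.}
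\end{equation}

We claim that the largest cost in our partition is at most $\zeta/s$. To build a competing partition, scan each piece of $g$ from left to right, growing an interval $I$. As soon as $e(I)>\zeta/s$, split $I$ into its last point and the rest, and start a new interval. By \eqref{eq:budget} this happens fewer than $s$ times in total, so we obtain at most $3s$ intervals. Each one is either a single point, of cost zero, or lies in a piece of $g$ and has cost at most $e(I)\le\zeta/s$. This proves the claim.

The pieces of $f$ and $g$ have a common refinement into at most $4s$ intervals $J$. On each $J$, the difference $f-g$ is a polynomial of degree at most $d$, so it changes sign at most $d$ times. Restricting a vector to a subinterval cannot increase its $\calA_{d+1}$ norm, so the claim gives
\[
\norm{(f-g)|_J}_1=\norm{(f-g)|_J}_{\calA_{d+1}}\le\zeta/s+e(J).
\]
Summing over $J$ and using \eqref{eq:budget}, we get $\norm{f-g}_1\le5\zeta$. Normalizing at most doubles this error, because $\norm{\hat\mu-f}_1=|1-\norm{f}_1|\le\norm{f-g}_1$. Finally $\zeta\le\norm{\nu-\mu}+2\eta$, so
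\[
\norm{\hat\mu-\mu}_1\le10\zeta+2\eta\le10\norm{\nu-\mu}+22\eta.\qedhere
\]
\end{proof}

\end{document}
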